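\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\tP}{\tilde{\mathbb{P}}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{model}[theorem]{Model}
\numberwithin{equation}{section}

\title{Optimal Probabilistic Error Bounds for Sums\\ Computed in One Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper determines how accurately $n$ real numbers can be summed by an algorithm that reads them once and keeps one of $M$ states, whatever its number format or rounding rule. Let $\delta$ be a sufficiently small failure probability, $\lambda=\sqrt{2\log(2/\delta)}$, and $m=\min\{n,M\}$. For arbitrary data in $[-1,1]$, the best possible error bound has order $(n/M)\min\{\lambda\sqrt m,m\}$. For independent bounded data with a known bounded density, it has order $\lambda^2n/M$ when $\lambda\sqrt n\le m$. Recursive summation in fixed point with stochastic rounding attains both bounds. We also find the exact leading terms of the optimal mean square error: $n^3/(9M^2)$ for arbitrary data when $1\ll n\ll M$, and $\sqrt3\,\pi\sigma^2n^2/(4M^2)$ for random data of variance $\sigma^2$ when $1\ll n\ll M^2$.
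\end{abstract}

\section{Introduction}

Probabilistic error analysis predicts that a running sum of $n$ numbers loses about $\frac12\log_2n$ bits to roundoff. Higham and Mary \cite{HM19,HM20} prove bounds of this kind for rounding errors of mean zero, and Connolly, Higham, and Mary \cite{CHM} show that stochastic rounding produces mean-independent errors. Hallman \cite{Hallman} obtains bounds valid to all orders in the unit roundoff $u$. For small $\lambda\sqrt n\,u$ they are essentially
\begin{equation}\label{eqn:known}
|E_n|\le\lambda\|{\bf s}_n\|_2\,u\qquad\text{and}\qquad |E_n|\le\lambda^2C_x\,n\,u .
\end{equation}
Here $E_n$ is the forward error, ${\bf s}_n$ is the vector of partial sums, and $\lambda$ grows slowly as the failure probability decreases. The first bound is at most $\lambda n^{3/2}u$ for data in $[-1,1]$. The second is for random data of mean zero bounded by $C_x$. Hallman advises against recursive summation once $n\approx u^{-2}$. Later work treats general summation trees, compensation, and mixed precision \cite{HI,Sao}; see also the survey \cite{survey}.

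These results analyze particular families of methods. They leave open whether the loss is caused by the method or by the problem. Compensated and pairwise summation are more accurate than recursive summation, but they also store more. Could another algorithm, format, or rounding rule beat \eqref{eqn:known} with the same number of bits?

The closest lower bounds that we know come from other fields. Braverman, Garg, and Woodruff \cite{BGW} and Braverman, Garg, and Zamir \cite{BGZ} show that $\Omega(\log n)$ bits are needed to find the majority of a stream of random bits or to detect a small bias. Wang \cite{Wang} proves such a bound for deterministic approximate counting. An error analysis requires more, namely the number of bits to within an additive constant at every level of accuracy. Leighton and Rivest \cite{LR} obtain that precision for estimating a probability, with machines whose transitions do not depend on time. Yang, Grover, and Kar \cite{YGK} study sums of Gaussian vectors along a network, and their bounds match as the total error tends to zero. Their lower bound deteriorates once the accumulated error exceeds the size of one summand, which is the usual situation in low precision.

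\subsection{Contributions}
We consider every algorithm that reads the data once and holds one of $M$ states between summands, so that $b$ bits of storage correspond to $M=2^b$. No model for rounding errors is assumed. There are four main theorems. In the first two, the failure probability $\delta$ is at most a small constant and $\lambda=\sqrt{2\log(2/\delta)}$.
\begin{itemize}
\item Theorem \ref{thm:arbTail} gives the optimal error bound for arbitrary data in $[-1,1]$, up to absolute constants, for all $n\ge2$ and $M\ge3$. It is $\lambda n^{3/2}/M$ when $\lambda^2\le n\le M$, and $\lambda n/\sqrt M$ when $\lambda^2\le M\le n$.
\item Theorem \ref{thm:randTail} does the same for independent bounded data with a known bounded density, with constants depending on the distribution. The optimal bound is $\lambda^2n/M$ when $\lambda\sqrt n\le\min\{n,M\}$.
\item Theorem \ref{thm:arbSharp} shows that for $1\ll n\ll M$ the optimal worst-case mean square error is asymptotic to $n^3/(9M^2)$. If the partial sums are known to satisfy $|s_k|\le r_k$, for an envelope ${\bf r}$ that grows at a linear rate, it is asymptotic to $\|{\bf r}\|_2^2/(3M^2)$.
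\item Theorem \ref{thm:randSharp} shows that for $1\ll n\ll M^2$ the optimal mean square error for the random data above is asymptotic to $(\sqrt3\,\pi/4)\,\sigma^2n^2/M^2$, where $\sigma^2$ is the variance of a summand.
\end{itemize}
In these ranges, and with $1/M$ in place of $u$, the bounds \eqref{eqn:known} therefore have the best form available to any one-pass algorithm, down to the powers of $\lambda$. Fixed-point recursive summation with stochastic rounding attains the first two theorems, and other forms of recursive summation attain the last two. These upper bounds use classical techniques. Our contribution is the matching lower bounds, which rest on two structural results, Theorems \ref{thm:first} and \ref{thm:second}.

\section{Background}
This section fixes the notation and the models, and lists the standard results that we use.

\subsection{Notation}
The data are $x_1,\ldots,x_n$ and the partial sums are $s_k=x_1+\cdots+x_k$, with $s_0=0$. An algorithm returns $\hat s_n$, and $E_n=\hat s_n-s_n$. For $\delta\in(0,1)$ let
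\[
\lambda(\delta)=\sqrt{2\log(2/\delta)},\qquad L_n(\delta)=\min\{\lambda(\delta)\sqrt n,\ n\}.
\]
We write $\E_k$ for the expectation given $x_1,\ldots,x_k$. The normal density with mean zero and variance $t$ is $\phi_t$. We set $\phi=\phi_1$ and $\gamma(I)=\int_I\phi$, and $\Phi$ is the standard normal distribution function. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$ whose dependence is stated in context, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\subsection{Models for algorithms and data}

\begin{model}[one-pass algorithm with $M$ states]\label{model:alg}
Let $\omega$ be a random seed independent of the data. Starting from a fixed state $q_0$, the algorithm computes
\[
q_k=U_k(q_{k-1},x_k,\omega)\in\{1,\ldots,M\},\qquad k=1:n,
\]
and returns $\hat s_n=H(q_n,\omega)\in\R$. The maps $U_k$ and $H$ are arbitrary measurable functions.
\end{model}

Only the information about the data that is carried from one summand to the next is charged. The index $k$, the seed, and all work within a step are free. An algorithm that ignores $\omega$ is \emph{deterministic}.

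\begin{model}[arbitrary data]\label{model:arb}
The $x_k$ are fixed real numbers with $|x_k|\le1$.
\end{model}

\begin{model}[random data]\label{model:rand}
The $x_k$ are independent with a common bounded density $f$, mean $\mu_x$, and variance $\sigma^2$, and $|x_k-\mu_x|\le C_x$. The algorithm may depend on $f$.
\end{model}

Since an algorithm can shift and scale its input, it is enough to treat \emph{normalized} random data:
\[
\E x_k=0,\qquad \E x_k^2=1,\qquad |x_k|\le c,\qquad f\le B .
\]
Necessarily $c\ge1$.

Let $T_{\rm rand}(n,M,\delta)$ be the infimum of those $t$ for which some algorithm in Model \ref{model:alg} has $\PP(|E_n|>t)\le\delta$ under Model \ref{model:rand}. Define $T_{\rm arb}(n,M,\delta)$ in the same way, with the inequality required for every input in Model \ref{model:arb}. Let $V_{\rm rand}(n,M)$ be the infimum of $\E E_n^2$ under Model \ref{model:rand}.

\subsection{Probability theory}

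\begin{lemma}[maximal Azuma--Hoeffding and Freedman inequalities \cite{McD,Freedman}]\label{lemma:conc}
Let $\xi_1,\ldots,\xi_n$ be martingale differences with $|\xi_k|\le h$, and let $S^*=\max_k|\xi_1+\cdots+\xi_k|$. Then $S^*\le hL_n(\delta)$ with failure probability at most $\delta$. If the conditional variances surely add up to at most $\Sigma^2$, then $S^*\le\lambda(\delta)\Sigma+\lambda(\delta)^2h/3$ with failure probability at most $\delta$.
\end{lemma}

For normalized data we also use $\E e^{as_n}\le e^{a^2c^2n/2}$, $\E s_n^4\le3c^2n^2$, and $\E s_n^6=O(n^3)$.

\begin{lemma}[Prokhorov \cite{Prokhorov}]\label{lemma:prokhorov}
For normalized data, the density $f^{*m}$ of $s_m$ satisfies $\|f^{*m}-\phi_m\|_1\to0$ as $m\to\infty$.
\end{lemma}

Three more elementary facts will be needed.
\begin{itemize}
\item A nonnegative martingale of mean $p$ ever reaches the level $a$ with probability at most $p/a$ (Doob's inequality).
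\item For independent fair signs $\epsilon_k$, the Paley--Zygmund inequality gives
\begin{equation}\label{eqn:PZ}
\PP\Big(\sum_k\epsilon_ka_k\ge\tfrac12\|{\bf a}\|_2\Big)\ge\tfrac{3}{32}>e^{-3}.
\end{equation}
\item If $a_i\ge0$, $N_i>0$, and $\sum_iN_i\le M$, then H\"older's inequality gives
\begin{equation}\label{eqn:holder}
\sum_i a_i^3/N_i^2\ge\Big(\sum_ia_i\Big)^3\Big/M^2 .
\end{equation}
\end{itemize}

\section{First structural bound}\label{sec:first}
In this section the data are normalized and the algorithm is deterministic. For later use we let the number of states vary from step to step: $q_k$ lies in a finite set $Q_k$, and $\sum_{k=1}^n|Q_k|\le nM$ for some real $M\ge1$.

Let $\pi_k$ be the probability that a fresh summand would take the state $q_{k-1}$ to the state $q_k$ at step $k$. When $\pi_k$ is large, the step records little about $x_k$. Let $\mathcal A_h$ be the event that $\pi_k\ge h$ for at least $n/2$ indices $k$. The first lemma says that this event forces large errors. It uses the rectangle property familiar from communication complexity.

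\begin{lemma}\label{lemma:coarse}
For $h>0$ and every integer $j$ with $1\le j\le n/4$,
\[
\PP\Big(|E_n|\ge\frac{h\sqrt{jn}}{48B}\Big)\ge\tfrac14e^{-3j}\,\PP(\mathcal A_h).
\]
\end{lemma}
\begin{proof}
The inputs that produce a given trajectory $(q_1,\ldots,q_n)$ form a product set. Given the trajectory, the $x_k$ are therefore independent, with densities at most $B/\pi_k$. Let $x'$ be a conditionally independent copy of $x$, with sum $s_n'$. The differences $d_k=x_k-x_k'$ are conditionally independent and symmetric.

Fix a trajectory in $\mathcal A_h$, and call $d_k$ large if $|d_k|\ge h/(4B)$. When $\pi_k\ge h$ this has probability at least $1/2$. Hence, with probability at least $1/2$, at least $n/4$ differences are large. In that case condition on all the $|d_k|$, and split the indices into $j$ groups, each containing at least $n/(8j)$ large differences. Applying \eqref{eqn:PZ} to each group shows that, with probability at least $e^{-3j}$,
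\[
s_n-s_n'\ge j\cdot\frac{h}{8B}\sqrt{\frac n{8j}}\ge\frac{h\sqrt{jn}}{24B}.
\]
The two inputs have the same distribution and produce the same output, and one of them has an error at least half this large.
\end{proof}

The next lemma shows that an accurate algorithm cannot make $\mathcal A_h$ too unlikely. We attach a numerical label to every state and find an interval that contains few labels. A slight change of measure steers the algorithm into this interval and holds it there. Finally we show that the labels visited cannot cluster within the interval, so that only a few states are available at a typical step.

\begin{lemma}\label{lemma:steer}
There are $\kappa>0$ and $\lambda_0$, depending only on $c$, with the following property. Suppose that $\lambda_0\le\lambda\le\sqrt n$, that $|\hat s_n|\le c\lambda\sqrt n$ always, and that
\[
\PP(|E_n|>\kappa\lambda\sqrt n)\le4e^{-\lambda^2/2}.
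\]
Then $\PP(\mathcal A_h)\ge\frac14e^{-\lambda^2/400}$ for $h=\kappa\lambda\sqrt n/M$.
\end{lemma}
\begin{proof}
Implied constants depend only on $c$. Let $\eta\in(0,1)$ be a small constant, to be fixed at the end. Take $\lambda_0\ge20c/\eta^2$ sufficiently large, and set
\[
\kappa=\frac{\eta^5}{20c},\qquad\theta=\frac{\lambda}{20c\sqrt n},\qquad\tau=\eta^2\theta n,\qquad r=\frac n\tau,\qquad\varepsilon=\frac1{8c}.
\]
Then $20c\le1/\theta\le r\le\sqrt n\le\tau$ and $h=\eta^5\theta n/M$. Also $\PP(|E_n|>\tau)\le4e^{-\lambda^2/2}$.

\emph{Step 1: labels.} For $q\in Q_k$, run the algorithm from state $q$ on the remaining data and define
\[
\psi_k(q)=\theta^{-1}\log\E\exp\big(\theta(\hat s_n-x_{k+1}-\cdots-x_n)\big).
\]
Define $\psi_0(q_0)$ in the same way. Then $\Psi_k:=\psi_k(q_k)=s_k+\theta^{-1}\log\E_ke^{\theta E_n}$, and $\Psi_n=\hat s_n$. Consequently
\begin{equation}\label{eqn:labelRec}
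\Psi_k=\Psi_{k-1}+x_k+\xi_k,\qquad\text{where}\quad\E_{k-1}e^{\theta\xi_k}=1 .
\end{equation}
We have $\E e^{2\theta E_n}\le\exp(2\theta c\lambda\sqrt n+2\theta^2c^2n)\le e^{\lambda^2/8}$. By the Cauchy--Schwarz inequality, the event $|E_n|>\tau$ contributes at most $2e^{-3\lambda^2/16}\le1$ to $\E e^{\theta E_n}$. Thus $\frac12e^{-\theta\tau}\le\E e^{\theta E_n}\le2e^{\theta\tau}$, and so $|\Psi_0|\le2\tau$.

\emph{Step 2: a target with few labels.} Divide $\R$ into cells of length $\varepsilon$. For a cell $I$, let $N_k(I)$ count the states in $Q_k$ whose labels lie within $2c$ of $I$. Then $\sum_k\sum_IN_k(I)\lesssim nM$. Let $\mathcal I(y)$ be the set of cells that meet $[y-r,y+r]$. If $y$ is uniform on $[0,\tau]$, a given cell belongs to $\mathcal I(y)$ with probability at most $3r/\tau$. We may therefore fix $y\in[0,\tau]$ such that
\begin{equation}\label{eqn:few}
\sum_k\sum_{I\in\mathcal I(y)}N_k(I)\lesssim\frac{nMr}\tau=\frac{M}{\eta^4\theta^2}.
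\end{equation}

\emph{Step 3: change of measure.} Let $F(z)=\sqrt{r^2+(z-y)^2}$, so that $|F'|\le1$ and $0\le F''\le1/r$. Put $b_k=-\eta\theta F'(\Psi_{k-1})$, and let $\tP$ be the probability measure with density $\rho=\prod_k(1+b_kx_k)$ relative to $\PP$. Each factor lies in $[\frac{19}{20},\frac{21}{20}]$, and
\begin{equation}\label{eqn:rho}
\tE_{k-1}x_k=b_k,\qquad\E\rho^2\le(1+\theta^2)^n\le e^{\lambda^2/400}.
\end{equation}
Since $(\E E_n^4)^{1/4}\le(\lambda+2)c\sqrt n$, H\"older's inequality gives
\begin{equation}\label{eqn:tiltedError}
\tE|E_n|\le\tau+e^{\lambda^2/800}\big(4e^{-\lambda^2/2}\big)^{1/4}(\lambda+2)c\sqrt n\le2\tau .
\end{equation}

\emph{Step 4: the $\xi_k$ are small under $\tP$.} The function $g(z)=e^z-1-z$ satisfies
\begin{equation}\label{eqn:g}
|z|\le\sqrt{2g(z)}+g(z),\qquad\min\{z^2,|z|\}\le3g(z).
\end{equation}
The first inequality is clear for $z\ge0$. For $z<0$ it follows from $|z|=g(z)+w$ and $g(z)\ge w^2/2$, where $w=1-e^z$. The second holds because $g$ is convex, $g(z)/z^2$ is increasing, and $g(-1)>1/3$.

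Let $v_k=\theta^{-2}\E_{k-1}g(\theta\xi_k)\ge0$. By \eqref{eqn:labelRec}, $\E_{k-1}\xi_k=-\theta v_k$. By \eqref{eqn:g}, $\E_{k-1}|x_k\xi_k|\le\sqrt{2v_k}+c\theta v_k$. Using $\eta\sqrt{2v_k}\le v_k/4+2\eta^2$, we obtain
\[
|\tE_{k-1}\xi_k+\theta v_k|=|b_k\,\E_{k-1}(x_k\xi_k)|\le\theta\,(v_k/2+2\eta^2).
\]
On the other hand, $\tE\sum_k\xi_k=\tE E_n-\Psi_0\ge-4\tau$. Together these give the first two of the bounds
\begin{equation}\label{eqn:small}
\sum_k\tE v_k\le12\eta^2n,\qquad\sum_k\tE\big|\tE_{k-1}\xi_k\big|\le20\tau,\qquad\sum_k\tE|\xi_k|\le12\eta n .
\end{equation}
The third follows from the first, since $\tE_{k-1}|\xi_k|\le2(\sqrt{2v_k}+\theta v_k)$.

\emph{Step 5: the label stays near the target.} For $d=x_k+\xi_k$ and any $z$,
\[
F(z+d)-F(z)-F'(z)d\le\min\Big\{\frac{d^2}{2r},\,2|d|\Big\}\le\frac{2c^2}r+\frac{12}\theta\,g(\theta\xi_k).
\]
To see the last inequality, use $|d|\le2c$ if $|\xi_k|\le c$. Otherwise use $|d|\le2|\xi_k|$, $1/r\le\theta$, and \eqref{eqn:g}. It follows that
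\[
\tE_{k-1}F(\Psi_k)-F(\Psi_{k-1})\le-\eta\theta F'(\Psi_{k-1})^2+|\tE_{k-1}\xi_k|+2c^2/r+24\theta v_k .
\]
Sum over $k$, and use \eqref{eqn:small}, $F(\Psi_n)\ge r$, and $F(\Psi_0)\le r+3\tau$. The result is $\eta\theta\sum_k\tE F'(\Psi_{k-1})^2\lesssim\tau$. Since $F'(z)^2\ge1/2$ for $|z-y|\ge r$,
\begin{equation}\label{eqn:near}
\sum_k\tP(|\Psi_{k-1}-y|>r)\lesssim\eta n .
\end{equation}

\emph{Step 6: the label does not cluster.} Call step $k$ \emph{calm} if $\tE_{k-1}|\xi_k|\le\varepsilon$, and let
\[
\nu_k(I)=\tP(\Psi_{k-1}\in I\text{ and step $k$ is calm}).
\]
Run two independent copies of the computation under $\tP$, marking the second with primes, and let $\Theta_k=\Psi_k-\Psi_k'$. By Jensen's inequality we always have
\[
\tE_{k-1}|\Theta_k|-|\Theta_{k-1}|\ge-2\eta\theta-|\tE_{k-1}\xi_k|-|\tE_{k-1}\xi_k'| .
\]
Moreover $\E|x_k-x_k'|\ge\E|x_k|\ge1/c$, so $\tE_{k-1}|x_k-x_k'|\ge7\varepsilon$. If step $k$ is calm in both copies and $\Psi_{k-1},\Psi_{k-1}'$ lie in the same cell, the left side above is therefore at least $7\varepsilon-4\varepsilon=3\varepsilon$. Summing over $k$ gives
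\[
3\varepsilon\sum_k\sum_I\nu_k(I)^2\le2\tE|\hat s_n|+2\eta\theta n+40\tau .
\]
By \eqref{eqn:rho} and \eqref{eqn:tiltedError}, $\tE|\hat s_n|\le2\tau+\eta\theta n+c\sqrt n$. Hence
\begin{equation}\label{eqn:spread}
\sum_k\sum_I\nu_k(I)^2\lesssim\eta\theta n .
\end{equation}

\emph{Step 7: counting.} If $\Psi_{k-1}\in I$ and $|\xi_k|\le c$, then $q_k$ is one of the $N_k(I)$ states counted in Step 2. A transition has at most twice the probability under $\tP$ that it has under $\PP$. Given the past, the $\tP$-probability that $|\xi_k|\le c$ and $\pi_k<h$ is thus at most $\min\{1,2hN_k(I)\}\le\sqrt{2hN_k(I)}$.

By \eqref{eqn:small}, \eqref{eqn:near}, and Markov's inequality, the expected number of steps that are not calm, or have $|\xi_k|>c$, or have $|\Psi_{k-1}-y|>r$, is $\lesssim\eta n$. The Cauchy--Schwarz inequality with \eqref{eqn:few} and \eqref{eqn:spread} now yields
\[
\sum_k\tP(\pi_k<h)\lesssim\eta n+\sum_k\sum_{I\in\mathcal I(y)}\nu_k(I)\sqrt{hN_k(I)}
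\lesssim\eta n+\Big(\eta\theta n\cdot\frac{hM}{\eta^4\theta^2}\Big)^{1/2}=2\eta n .
\]
Fix $\eta$ so small that the left side is at most $n/4$. Then $\tP(\mathcal A_h)\ge1/2$. The claim follows from $\tP(\mathcal A_h)^2\le\PP(\mathcal A_h)\,\E\rho^2$ and \eqref{eqn:rho}.
\end{proof}

Combining the two lemmas gives the lower bound.

\begin{theorem}\label{thm:first}
For normalized random data there are $a,\delta_0>0$, depending only on $c$ and $B$, such that the following holds. If a deterministic algorithm with $\sum_k|Q_k|\le nM$ satisfies $|E_n|\le t$ with failure probability at most $\delta\le\delta_0$, then
\[
t\ge a\min\{L_n(\delta),\ L_n(\delta)^2/M\}.
\]
\end{theorem}
\begin{proof}
Let $\lambda_1=\max\{\lambda_0,10\}$ and $\delta_0=2e^{-\lambda_1^2/2}$. The output takes at most $nM$ values and $s_n$ has density at most $B$, so $1/2\le2tBnM$. This settles the case $n<\lambda_1^2$.

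Otherwise let $\lambda=\min\{\lambda(\delta),\sqrt n\}\ge\lambda_1$, so that $L_n(\delta)=\lambda\sqrt n$ and $\delta\le2e^{-\lambda^2/2}$. We may assume $t\le\kappa\lambda\sqrt n$. Clip the output to $[-c\lambda\sqrt n,c\lambda\sqrt n]$. By Lemma \ref{lemma:conc}, the new algorithm has $\PP(|E_n|>t)\le4e^{-\lambda^2/2}$. Apply Lemma \ref{lemma:steer}, and then Lemma \ref{lemma:coarse} with $j=\lfloor\lambda^2/20\rfloor$, to get
\[
\PP\Big(|E_n|\ge\frac{h\sqrt{jn}}{48B}\Big)\ge\tfrac1{16}e^{-\lambda^2/6}>4e^{-\lambda^2/2}.
\]
Therefore $t\ge h\sqrt{jn}/(48B)\gtrsim\lambda^2n/M$.
\end{proof}

\subsection{Commentary}
The two factors of $\lambda$ have different sources. One appears because the states must cover a range of length $\lambda\sqrt n$. The other appears because the information lost at different steps can add up with a common sign. We have made no attempt to obtain good values for $a$ and $\delta_0$.

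The mean distance between two independent copies, used in Step 6, is twice the ``spread'' that Paterson, Peres, Thorup, Winkler, and Zwick \cite{overhang} use to bound the cost of moving mass by local steps. In the next section we track the same quantity without losing a constant factor.

\section{Second structural bound}
Exact constants require a finer description of an accurate algorithm. We again take normalized data and a deterministic algorithm with finitely many states. The starting point is that every such algorithm can be regarded as recursive summation with mean-independent absolute errors.

\begin{lemma}\label{lemma:doob}
Let $Y_k=\E_k\hat s_n$, $Z_k=Y_{k-1}+x_k$, and $\xi_k=Y_k-Z_k$. Then $Y_k$ is a function of $q_k$, $\E_{k-1}\xi_k=0$, and
\[
\E(Y_k-s_k)^2=Y_0^2+\sum_{i=1}^k\E\xi_i^2\le\E E_n^2,
\]
with equality for $k=n$.
\end{lemma}
\begin{proof}
The output depends only on $q_k$ and on $x_{k+1},\ldots,x_n$, which are independent of the past. The sequence $Y_k-s_k=\E_kE_n$ is a martingale with differences $\xi_k$.
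\end{proof}

Thus $Z_k$ is the number that is rounded at step $k$. For an accurate algorithm, the central limit theorem makes $Z_k$ nearly normal on the scale $\sqrt k$. That is not enough, because $Z_k$ might be concentrated on a fine grid and so be cheap to round. The next theorem rules this out at almost all steps.

\begin{theorem}\label{thm:second}
Fix a normalized density $f$, and let $p_k$ be the density of $Z_k$. For any sequence of deterministic algorithms with $n\to\infty$ and $\E E_n^2=o(n)$,
\[
\frac1n\sum_{k=1}^n\|p_k-\phi_k\|_1\to0 .
\]
\end{theorem}
\begin{proof}
Let $\varepsilon_n=(\E E_n^2/n)^{1/2}$, and call step $k$ calm if $\E_{k-1}\xi_k^2\le\varepsilon_n$. The expected number of other steps is at most $\varepsilon_nn=o(n)$. Let $\mu_k$ be the law of $Y_{k-1}$, and let $\nu_k\le\mu_k$ be the part of it on which step $k$ is calm. Fix $r>0$, and let $\chi$ be the uniform density on $[0,r]$. With $\Delta(z)=(r-|z|)_+/r^2$,
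\[
\|\chi*\nu_k\|_2^2=\iint\Delta(z-z')\,d\nu_k(z)\,d\nu_k(z').
\]

We first bound these norms. Let $F$ be the even convex function with $F(0)=0$ and $F''(z)=2(r+3c-|z|)_+/r^2$. Its Lipschitz constant is $\alpha=(1+3c/r)^2$. Take two independent copies of the computation, and let $\Theta_k=Y_k-Y_k'$. The variable $x_k-x_k'$ has mean zero, variance $2$, and magnitude at most $2c$. By Taylor's theorem,
\[
\E F(z+x_k-x_k')-F(z)\ge2\Delta(z)+2c/r^2\qquad\text{for }|z|\le r.
\]
If step $k$ is calm in both copies, adding $\xi_k-\xi_k'$ changes the conditional expectation by at most $2\alpha\sqrt{\varepsilon_n}$, which is less than $2c/r^2$ for large $n$. In all cases $\E_{k-1}F(\Theta_k)\ge F(\Theta_{k-1})$, by Jensen's inequality. Hence
\[
\E F(\Theta_k)-\E F(\Theta_{k-1})\ge2\|\chi*\nu_k\|_2^2 .
\]
Summing over $k$ and using the central limit theorem,
\begin{equation}\label{eqn:sharpEnergy}
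\sum_k\|\chi*\nu_k\|_2^2\le\frac\alpha2\,\E|\hat s_n-\hat s_n'|=(\alpha+o(1))\sqrt{n/\pi}.
\end{equation}

The normal densities nearly exhaust this bound. On $(0,1]\times\R$ define
\[
A_n(t,y)=\sqrt n\,(\chi*\nu_{\lceil nt\rceil})(\sqrt n\,y),\qquad A(t,y)=\phi_t(y).
\]
Then $\|A\|_2^2=\int_0^1(4\pi t)^{-1/2}dt=\pi^{-1/2}$, while \eqref{eqn:sharpEnergy} says that $\|A_n\|_2^2\le(\alpha+o(1))\pi^{-1/2}$. By Lemma \ref{lemma:doob} and the central limit theorem, the integral of $A_n$ over any bounded rectangle converges to that of $A$. So $A_n\to A$ weakly in $L^2$, and expanding the square gives
\[
\limsup_n\|A_n-A\|_2^2\le(\alpha-1)\pi^{-1/2}.
\]
Since $A_n\ge0$ and $\int A_n\le\int A$, for every $K>0$ we have
\[
\|A_n-A\|_1\le2\int(A-A_n)_+\le2\sqrt{2K}\,\|A_n-A\|_2+4\Phi(-K).
\]
Replacing $\nu_k$ by $\mu_k$, and $\phi_t$ by $\phi_{\lceil nt\rceil/n}$, costs $o(1)$. We conclude that
\begin{equation}\label{eqn:smoothed}
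\limsup_n\frac1n\sum_k\|\chi*\mu_k-\phi_k\|_1\le\epsilon(r),\qquad\text{where }\lim_{r\to\infty}\epsilon(r)=0 .
\end{equation}

It remains to remove $\chi$. Fix an integer $m\ge2$, and for $l=k+m-1\le n$ write
\[
Z_l=Y_{k-1}+(x_k+\cdots+x_l)+e_k,\qquad e_k=\xi_k+\cdots+\xi_{l-1}.
\]
Conditioning on $x_1,\ldots,x_{l-1}$ shows that $\|p_l-f^{*m}*\mu_k\|_1\le\E\|f(\cdot-e_k)-f\|_1$. Therefore
\begin{align*}
\|p_l-\phi_l\|_1\le{}&\E\|f(\cdot-e_k)-f\|_1+\|f^{*m}-f^{*m}*\chi\|_1\\
&+\|\chi*\mu_k-\phi_k\|_1+\|f^{*m}*\phi_k-\phi_l\|_1 .
\end{align*}
Average over $k$ and let $n\to\infty$. The first term vanishes, because $\sum_k\E e_k^2\le m\E E_n^2=o(n)$ and translation is continuous in $L^1$. The fourth vanishes because $m$ is fixed, and the third is controlled by \eqref{eqn:smoothed}. Next let $m\to\infty$, which removes the second term by Lemma \ref{lemma:prokhorov}. Finally let $r\to\infty$.
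\end{proof}

To turn this into an error bound we use a local form of the classical high-resolution estimate for quantizers \cite{PD,GL}. The states are counted by an auxiliary label $\ell$, which need not be the rounded value.

\begin{lemma}\label{lemma:local}
For each $K\ge1$ there are $C_K,h_K>0$ such that the following holds for $0<h\le h_K$. Let $Z$ have density $p$, let $q$ be a random variable with values in a finite set, and let $y$ and $\ell$ be real functions on that set. Suppose that
\begin{equation}\label{eqn:good}
\|p-\phi\|_1\le h^6,\qquad\E(\ell(q)-Z)^2\le h^6 .
\end{equation}
Then for every interval $I\subset[-K,K]$ of length $h$, the number $N(I)=|\ell^{-1}(I)|$ is positive and
\[
\E\big[(y(q)-Z)^2\,1_{\ell(q)\in I}\big]\ge(1-C_Kh)\frac{h^2\gamma(I)}{12N(I)^2}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal G$ be the event that $\ell(q)\in I$, $Z\in I$, and $p(Z)\le(1+h)\phi(Z)$. For $h\le1$, the last condition fails with probability at most $2h^5$, and $|\ell(q)-Z|\ge h^2$ has probability at most $h^2$. The probability that $Z$ lies in $I$ at distance at least $h^2$ from its ends is at least $\gamma(I)-2h^2$. Since $\gamma(I)\ge h\phi(K)$,
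\[
P:=\PP(\mathcal G)\ge\gamma(I)-5h^2\ge(1-O(h))\gamma(I).
\]
On $\mathcal G$ the variable $y(q)$ takes at most $N=N(I)$ values, and $p(Z)\le\bar p:=(1+h)e^{Kh}\gamma(I)/h$. The probability that $\mathcal G$ occurs and $|y(q)-Z|\le w$ is thus at most $2wN\bar p$. The expectation in the lemma is at least
\[
\int_0^\infty2w\,(P-2wN\bar p)_+\,dw=\frac{P^3}{12N^2\bar p^2},
\]
which proves the claim.
\end{proof}

\section{Optimal bounds for random data}\label{sec:random}
We first describe the algorithm that matches Theorem \ref{thm:first}. Given $M\ge3$ and a scale $S>0$, let
\[
h=\frac{2S}{\lfloor(M-1)/2\rfloor}\le\frac{8S}M .
\]
The fixed-point format $h\Z\cap[-2S,2S]$ has at most $M$ numbers. Start from $\hat s_0=0$. At step $k$, round $\hat s_{k-1}+x_k$ stochastically, that is, without bias, to one of its two neighbors in $h\Z$. Then clip the result to $[-2S,2S]$. We call this algorithm $\mathrm{SR}(S)$.

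Let $E^*$ be the largest error in a partial sum when the clipping is omitted. The rounding errors of that computation are martingale differences bounded by $h$, and the $k$-th has conditional variance at most $h\dist(x_k,h\Z)\le h|x_k|$. If $\max_k|s_k|\le S$, then
\begin{equation}\label{eqn:SR}
|E_n|\le3\min\{S,E^*\}.
\end{equation}
Indeed, no clipping occurs if $E^*\le S$, and $|E_n|\le3S$ in any case.

\begin{theorem}\label{thm:randTail}
Assume Model \ref{model:rand}. There is $\delta_0>0$ such that for all $n\ge1$, $M\ge3$, and $0<\delta\le\delta_0$,
\[
T_{\rm rand}(n,M,\delta)\asymp\min\{L_n(\delta),\ L_n(\delta)^2/M\}.
\]
The implied constants and $\delta_0$ depend only on the distribution. This order is attained by $\mathrm{SR}(C_xL_n(\delta/2))$, applied to the centered data.
\end{theorem}
\begin{proof}
Normalize the data. For the lower bound, fix a seed for which the failure probability is at most $\delta$, and apply Theorem \ref{thm:first}. For the upper bound, Lemma \ref{lemma:conc} gives $\max_k|s_k|\le S$ and $E^*\le hL_n(\delta/2)$ with total failure probability at most $\delta$. Now use \eqref{eqn:SR} and $L_n(\delta/2)\le2L_n(\delta)$.
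\end{proof}

In particular, once $L_n(\delta)\ge M$, no algorithm improves by more than a constant factor on the bound obtained by returning $n\mu_x$. The breakdown near $\lambda\sqrt n\,u\approx1$ described in \cite{Hallman} thus has a counterpart for every one-pass method. Before that point we can determine the mean square error exactly to leading order.

\begin{theorem}\label{thm:randSharp}
Assume Model \ref{model:rand} with a fixed distribution. If $n\to\infty$ and $n/M^2\to0$, then
\[
V_{\rm rand}(n,M)=\Big(\frac{\sqrt3\,\pi}4+o(1)\Big)\frac{\sigma^2n^2}{M^2}.
\]
This is attained by recursive summation with round to nearest, in a format of $M$ numbers that depends on the step.
\end{theorem}
\begin{proof}
Normalize the data.

\emph{Lower bound.} After fixing the seed, we may assume that the algorithm is deterministic and that $\E E_n^2\le2n^2/M^2=o(n)$. Fix $K$ and a small $h$, and divide $[-K,K]$ into intervals of length $h$. Apply Lemma \ref{lemma:local} with $Z=Z_k/\sqrt k$ and $y(q_k)=\ell(q_k)=Y_k/\sqrt k$. By Theorem \ref{thm:second} and Lemma \ref{lemma:doob}, condition \eqref{eqn:good} holds for all but $o(n)$ indices $k$. For those $k$, \eqref{eqn:holder} gives
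\[
\E\xi_k^2\ge(1-C_Kh)\frac{k}{12M^2}\Big(\sum_I\big(h^2\gamma(I)\big)^{1/3}\Big)^3 .
\]
As $h\to0$ and then $K\to\infty$, the cube tends to $(\int\phi^{1/3})^3=6\sqrt3\,\pi$. The indices in question add up to $(\frac12+o(1))n^2$, so the bound follows from Lemma \ref{lemma:doob}.

\emph{Upper bound.} Set $\hat s_0=0$ and $z_k=\hat s_{k-1}+x_k$. Let $\mathcal C_k$ be a set of $M$ points that minimizes $D_k=\E\dist(z_k,\mathcal C_k)^2$, and let $\hat s_k$ be the point of $\mathcal C_k$ nearest to $z_k$. Optimality implies Lloyd's centroid condition $\hat s_k=\E(z_k\mid\hat s_k)$; see \cite{GL}. By induction,
\[
z_k=\E(s_k\mid\hat s_{k-1},x_k),\qquad\hat s_k=\E(s_k\mid\hat s_k).
\]
Orthogonality then gives $\E(\hat s_k-s_k)^2=D_1+\cdots+D_k$, which is the distortion accumulation identity of \cite{YGK}. By Jensen's inequality, the variables $W_k=z_k/\sqrt k$ have uniformly bounded sixth moments.

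The set $\mathcal T_N=\{\tan(\pi j/N):j\in\Z,\ |j|<N/2\}$ has at most $N$ points, and rounding toward zero shows that $\dist(z,\mathcal T_N)\le\pi(1+z^2)/N$. Comparing $\mathcal C_k$ with $\sqrt k\,\mathcal T_M$ gives $D_k=O(k/M^2)$. Hence $\E(z_k-s_k)^2=O(k^2/M^2)=o(k)$, and $W_k$ tends in distribution to a standard normal variable $G$, uniformly for $\sqrt n\le k\le n$.

Now fix $\varepsilon\in(0,1)$ and $K$, and put $N=\lceil\varepsilon M\rceil$ and $N'=M-N$. Compare $\mathcal C_k/\sqrt k$ with the union of $\mathcal T_N$ and the points
\[
\sqrt3\,\Phi^{-1}\big((j+\zeta)/N'\big),\qquad j=0:N'-1,
\]
where $\zeta$ is uniform on $(0,1)$. The distance from $\Phi(z/\sqrt3)$ to $(\Z+\zeta)/N'$ has mean square $1/(12N'^2)$. Uniformly for $|z|\le K$, the distance from $z$ to these points therefore has mean square at most $(1+o(1))\pi e^{z^2/3}/(2N'^2)$. For $|z|>K$ we use $\mathcal T_N$ and the sixth moment bound. Since $\E e^{G^2/3}=\sqrt3$,
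\[
\frac{M^2D_k}k\le\frac{\sqrt3\,\pi}{2(1-\varepsilon)^2}+O\Big(\frac1{\varepsilon^2K^2}\Big)+o(1)\qquad\text{for }\sqrt n\le k\le n.
\]
The indices $k<\sqrt n$ contribute $O(n/M^2)$ in total. Sum over $k$, let $K\to\infty$, and then let $\varepsilon\to0$.
\end{proof}

Equivalently, as $n\to\infty$ and $\varepsilon\to0$, the number of bits necessary and sufficient for a root mean square error of $\varepsilon\sigma\sqrt n$ is
\[
\tfrac12\log_2n+\log_2(1/\varepsilon)+\tfrac12\log_2(\sqrt3\,\pi/4)+o(1).
\]
The constant term is about $0.22$.

\section{Optimal bounds for arbitrary data}
With arbitrary data the partial sums can lie anywhere in a range of length $2n$. An algorithm must divide its states over this range, and the structural bounds apply to each part of it.

\begin{theorem}\label{thm:arbTail}
There are absolute constants $a,\delta_0>0$ such that for all $n\ge2$, $M\ge3$, and $0<\delta\le\delta_0$,
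\[
a\,\frac nM\,L_{\min\{n,M\}}(\delta)\le T_{\rm arb}(n,M,\delta)\le24\,\frac nM\,L_{\min\{n,M\}}(\delta).
\]
The upper bound is attained by $\mathrm{SR}(n)$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Use \eqref{eqn:SR} with $S=n$ and $h\le8n/M$, and write $\lambda=\lambda(\delta)$. If $n\le M$, the first part of Lemma \ref{lemma:conc} gives $E^*\le8nL_n(\delta)/M$. If $n>M>\lambda^2$, the second part gives
\[
E^*\le\lambda\sqrt{nh}+\lambda^2h/3\le6\lambda n/\sqrt M=6nL_M(\delta)/M .
\]
In the remaining case $L_M(\delta)=M$, and $|E_n|\le3n$ suffices.

\emph{Lower bound.} Suppose that an algorithm has $\PP(|E_n|>t)\le\delta$ on every input. Let
\[
m=\min\{\lfloor n/2\rfloor,M\},\qquad d=\Big\lfloor\frac n{2m}\Big\rfloor\ge\frac n{4m},\qquad L=L_m(\delta).
\]
Since $m\ge\min\{n,M\}/3$, it is enough to prove $t/d\gtrsim Lm/M$. Since $m\le M$, we may assume $t/d\le L$.

Let $N=\lfloor m/(5L)\rfloor+1$, and let $a_i=5L(i-1)\le m$ for $i=1:N$. Draw $\zeta_1,\ldots,\zeta_m$ independently and uniformly from $[-1,1]$. The $i$-th test input consists of $md$ copies of $a_i/m$, then a block of $d$ copies of each $\zeta_k$ in turn, and then zeros. Its sum is $d(a_i+\zeta_1+\cdots+\zeta_m)$.

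The windows $W_i=[a_i-2L,a_i+2L]$ are disjoint. Say that the algorithm fails on the $i$-th input if $|E_n|>t$ or $\hat s_n/d\notin W_i$. By Lemma \ref{lemma:conc} this has probability at most $2\delta$. Fix a seed for which the failure probability, averaged over $i$, is at most $2\delta$.

For $k=1:m$, assign the pair $(k,q)$ to $i$ if the algorithm, started in state $q$ at the end of block $k$, returns $\hat s_n/d\in W_i$ with probability greater than $1/2$. The distribution of the remaining input does not depend on $i$, so each pair is assigned at most once. By Markov's inequality, some $i$ has failure probability at most $6\delta$ and at most $3mM/N$ assigned pairs.

On the $i$-th input, the conditional probability of missing $W_i$, given the first $k$ blocks, is a martingale of mean at most $6\delta$. By Doob's inequality, the algorithm visits a pair not assigned to $i$ with probability at most $12\delta$. Replace all such states by one absorbing state, and treat each block as a single step. With output $\hat s_n/d-a_i$, we obtain a deterministic algorithm for $\zeta_1+\cdots+\zeta_m$. Its error is at most $t/d$ with failure probability at most $18\delta$, and its average number of states is at most
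\[
3M/N+1\le16ML/m .
\]
For small $\delta$ we have $L_m(18\delta)\ge L/2$. Theorem \ref{thm:first}, applied to the normalized data $\sqrt3\,\zeta_k$, gives $t/d\gtrsim\min\{L,Lm/M\}=Lm/M$.
\end{proof}

The last theorem gives the exact constant, and shows that the norm of the partial sums in \eqref{eqn:known} is the right measure of difficulty. For ${\bf r}=[r_1,\ldots,r_n]$, call an input \emph{admissible} if $|x_k|\le1$ and $|s_k|\le r_k$ for all $k$. Let $V_{\rm arb}({\bf r},M)$ be the infimum, over all algorithms in Model \ref{model:alg}, of the supremum of $\E E_n^2$ over admissible inputs.

\begin{theorem}\label{thm:arbSharp}
Fix $\alpha\in(0,1]$. Suppose that $r_k\ge\alpha k$ and $0\le r_k-r_{k-1}\le1$ for $k=1:n$, where $r_0=0$. If $n\to\infty$ and $n/M\to0$, then
\[
V_{\rm arb}({\bf r},M)=(1+o(1))\frac{\|{\bf r}\|_2^2}{3M^2}.
\]
In particular, the optimal worst-case mean square error under Model \ref{model:arb} is $(1+o(1))\,n^3/(9M^2)$.
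\end{theorem}
\begin{proof}
\emph{Upper bound.} We use recursive summation with subtractive dither \cite{Schuchman}. Let $h_k=2r_k/(M-1)$, and let the seed consist of independent variables $\omega_k$ uniform on $[0,1]$. At step $k$, clip $\hat s_{k-1}+x_k$ to $[-r_k,r_k]$ and round it to the nearest point of $h_k(\Z+\omega_k)$, breaking ties upward. Given the seed, there are $M$ possible results. Clipping does not increase the error. The rounding error is uniform on $[-h_k/2,h_k/2]$ and independent of the past. Thus
\[
\E E_n^2\le\sum_k\frac{h_k^2}{12}=\frac{\|{\bf r}\|_2^2}{3(M-1)^2}.
\]

\emph{Lower bound.} Consider an algorithm with worst-case mean square error $V$. We may assume $V\le n^3/M^2=o(n)$. Fix $\eta\in(0,1)$ and let $\sigma=\alpha\eta/\sqrt3$. Take
\[
x_k=\beta(r_k-r_{k-1})+\sigma\zeta_k,
\]
where $\beta$ is uniform on $[-1+\eta,1-\eta]$, the $\zeta_k$ are uniform on $[-\sqrt3,\sqrt3]$, and all are independent. This input is admissible. It remains so if every entry after the $k$-th is replaced by zero.

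Let $\ell_k(q)$ be the output when the algorithm is in state $q$ after step $k$ and reads only zeros from then on. This label depends on $\omega$ but not on $\beta$, and $\E(\ell_k(q_k)-s_k)^2\le V$.

For fixed $(\omega,\beta)$, the value $(\hat s_n-\beta r_n)/\sigma$ is the output of a deterministic algorithm for the normalized data $\zeta_k$. Define $Y_k$, $Z_k$, and $\xi_k$ for this algorithm as in Lemma \ref{lemma:doob}. Its mean square error, averaged over $(\omega,\beta)$, is at most $V/\sigma^2=o(n)$.

Fix $K$ and a small $h$. Call $(k,\omega,\beta)$ \emph{good} if \eqref{eqn:good} holds for
\[
Z=\frac{Z_k}{\sqrt k},\qquad\ell(q_k)=\frac{\ell_k(q_k)-\beta r_k}{\sigma\sqrt k}.
\]
The average of $\E(\ell(q_k)-Z)^2$ over $(\omega,\beta)$ is at most $4V/(\sigma^2k)$. By Theorem \ref{thm:second} and Markov's inequality, a triple with $k$ uniform on $1:n$ is good with probability $1-o(1)$.

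Now fix $(k,\omega)$. Divide $\R$ into intervals $J$ of length $d=h\sigma\sqrt k$, and let $N(J)=|\ell_k^{-1}(J)|$. These numbers do not depend on $\beta$, and their sum is $M$. Let $I=(J-\beta r_k)/(\sigma\sqrt k)$ and
\[
w(J)=\E_\beta\big[\gamma(I)\,1_{(k,\omega,\beta)\text{ is good}}\,1_{I\subset[-K,K]}\big].
\]
The variable $\beta r_k$ has density at most $1/(2(1-\eta)r_k)$, and adding an independent normal variable preserves this bound. Hence $d\ge2(1-\eta)r_k\,w(J)$. Apply Lemma \ref{lemma:local} with $y(q_k)=Y_k/\sqrt k$, average over $\beta$, and use \eqref{eqn:holder}:
\[
\sigma^2\,\E_\beta\E\xi_k^2\ge(1-C_Kh)\sum_{J:\,w(J)>0}\frac{d^2w(J)}{12N(J)^2}
\ge(1-C_Kh)(1-\eta)^2\frac{r_k^2}{3M^2}\Big(\sum_Jw(J)\Big)^3 .
\]
Outside a set of $(k,\omega)$ of probability $o(1)$, we have $\sum_Jw(J)\ge\gamma([-K+h,K-h])-o(1)$. The exceptional set is negligible because $r_k^2\le n^2$ and $\|{\bf r}\|_2^2\ge\alpha^2n^3/3$. Summing over $k$ and averaging over $\omega$, we obtain from Lemma \ref{lemma:doob} that
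\[
\liminf\frac{3M^2V}{\|{\bf r}\|_2^2}\ge(1-C_Kh)(1-\eta)^2\,\gamma([-K+h,K-h])^3 .
\]
Let $h\to0$, then $K\to\infty$, and then $\eta\to0$. The last assertion of the theorem is the case $r_k=k$.
\end{proof}

\subsection{Commentary}
A $b$-bit floating-point format with $e$ exponent bits has $u=2^e/M$, where $M=2^b$. In the ranges where \eqref{eqn:known} has the optimal form, the gap to our lower bounds is thus the factor $2^e$ paid for dynamic range, up to a constant. For compensated or pairwise summation, every stored word counts toward $b$. By Theorem \ref{thm:arbTail}, spending all of those bits on one fixed-point accumulator gives a worst-case guarantee that is as good, up to an absolute constant.

Theorem \ref{thm:arbTail} does not depend on the inputs having infinite precision. Suppose that an algorithm accepts only inputs from a grid in $[-1,1]$ that contains $\pm1$ and has spacing at most $\varepsilon$. Real inputs can be rounded stochastically to this grid, which changes the sum by at most $\varepsilon L_n(\delta)$ with failure probability at most $\delta$. The lower bound therefore persists, with smaller constants, when $\varepsilon$ is a sufficiently small multiple of $\min\{1,n/M\}$.

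\section{Conclusions}
We have determined, up to constant factors and for every sufficiently small failure probability, the best error bound that a one-pass algorithm with $M$ states can achieve for a sum. The results cover arbitrary bounded data and independent bounded data with a known bounded density. In both cases fixed-point recursive summation with stochastic rounding is optimal. The leading constant of the optimal mean square error is $1/9$ for arbitrary data when $1\ll n\ll M$, and $\sqrt3\,\pi/4$ for random data when $1\ll n\ll M^2$. In these ranges the loss of $\frac12\log_2n$ bits is a property of one-pass summation itself, and no choice of format or rounding rule avoids it. We have not determined the leading constant for arbitrary data when $n\gtrsim M$, or for random data when $n\asymp M^2$.

\end{document}
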